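\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Toda Lattice and the Exactness of Mean-Field Equations\\ for Neurons with Heterogeneous Spiking Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mean-field equations for Izhikevich neurons with Lorentzian spike thresholds are obtained by evaluating the single-cell dynamics at a complex threshold.
Because the threshold multiplies the membrane potential, this step is valid only for some inputs.
Here, we determine which ones.
We consider infinitely many neurons with infinite peak and reset potentials, a shared recovery variable, and a smooth common input.
We call the input exact if one state of the population reproduces the predicted firing rate and mean potential for an open set of centers and widths of the threshold distribution.
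We prove that an input is exact if and only if its current and conductance are the force and the backward velocity of a piston attached to a repulsive Toda lattice.
The firing rate, resolved by threshold, is then the spectral measure of the lattice.

We apply this result in three settings.
(i) In a recurrent population with constant external current and nonzero subthreshold adaptation, fixed points are the only exact mean-field solutions that are bounded for all times; no limit cycle is exact.
(ii) At constant conductance, the original equations give the correct spike count for a sufficiently decaying current pulse, on an open set of threshold distributions centered above rest, precisely when the pulse is a multi-soliton.
(iii) In the same sense, they give the correct long-time rate for a bounded ergodic current precisely when it is reflectionless, which excludes every sinusoidal modulation.
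\end{abstract}

\maketitle

\section{\label{sec:intro}Exact mean-field dynamics and the source of neural heterogeneity}

For a small class of spiking networks, the population dynamics can be reduced without approximation to a few differential equations \cite{ott,luke,mpr}.
The main example is a population of quadratic integrate-and-fire neurons whose background currents follow a Lorentzian distribution.
The average over this distribution is computed from a single complex pole, which requires the state of the population to be analytic in the distributed parameter.
For background currents, this analyticity is preserved under every common input \cite{mpr,daffertshofer,pcp}.

Gast, Solla, and Kennedy \cite{gsk}, building on Ref.~\cite{chen}, carried the method over to Izhikevich neurons with distributed spike thresholds, a quantity that can be measured in single cells.
They examined three sources of error: neuron-specific adaptation, finite peak and reset potentials, and truncation of the Lorentzian.
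Their model has since been used to study how heterogeneity shapes neural computation \cite{pnas}.
A recent version, fitted to cortical recordings, switches between the two poles of the Lorentzian according to the sign of the mean depolarization \cite{lmmf}.

Suppose that all three sources of error are removed.
For which inputs are the equations then exact?
The threshold multiplies a quantity of either sign, so the argument for background currents does not apply, and to our knowledge the question has not been posed before.

We find that the answer is given by the Toda lattice.
An algebraic link between Riccati equations, continued fractions, and this lattice is known \cite{moser,common,psz}.
For constant conductance, the analytic functions that we need are those in Marchenko's description of reflectionless Schr\"odinger operators \cite{marchenko,hmr}.
Our contribution is to show that agreement with the spiking population forces this structure, and that a sequence of explicit inequalities on the input is sufficient for it.
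The criterion holds on any open time interval, for any smooth current and conductance, and for either pole.

Below, we define exactness (Sec.~\ref{sec:model}) and derive the criterion (Sec.~\ref{sec:toda}).
We then show that no limit cycle of the single-population model of Ref.~\cite{gsk} satisfies it when the subthreshold adaptation parameter is nonzero (Sec.~\ref{sec:loop}).
Finally, we show that at constant conductance the class of exact pulses and ergodic currents does not grow if only spike counts or long-time rates have to be correct (Sec.~\ref{sec:counts}).

\section{\label{sec:model}Mean-field models with distributed thresholds}

\subsection{The spiking population}

We consider the network of Ref.~\cite{gsk} with a global recovery variable,
\begin{align}
C\dot v_i&=k(v_i-v_r)(v_i-v_{\theta,i})-u+I+gs(E-v_i),\nonumber\\
\tau_u\dot u&=b(v-v_r)-u+\tau_u\kappa r,\nonumber\\
\tau_s\dot s&=-s+\tau_sJr, \label{eq:network}
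\end{align}
in the limit of infinitely many neurons.
Here $v$ and $r$ are the mean potential and the firing rate, and $C,k,\tau_u,\tau_s>0$.
A neuron spikes at $+\infty$ and is reset to $-\infty$.
With $x=k(v_i-v_r)/C$ and $\theta=k(v_{\theta,i}-v_r)/C$, each neuron obeys
\begin{equation}
\dot x=x^2-(\theta+G)x+F, \label{eq:x}
\end{equation}
where $G=gs/C$ is the scaled conductance and $F=k[I-u+gs(E-v_r)]/C^2$ is the scaled net current at the resting potential.
We call $(F,G)$ the input, whether it is imposed or generated by the network.
Throughout, $F$ and $G$ are real and infinitely differentiable on an open time interval $\mathcal T$, and $c$ denotes a constant that may change from line to line.

The substitution $x=-\dot\psi/\psi$ turns Eq.~\eqref{eq:x} into
\begin{equation}
\ddot\psi+(\theta+G)\dot\psi+F\psi=0, \label{eq:psi}
\end{equation}
and spikes are the zeros of $\psi$.
The function $\varphi=\psi\exp[\frac12\int(\theta+G)dt]$ satisfies
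\begin{equation}
\ddot\varphi+\big[F-\tfrac12\dot G-\tfrac14(\theta+G)^2\big]\varphi=0. \label{eq:phi}
\end{equation}
By Sturm comparison, the number of spikes in a compact time interval is bounded uniformly in $\theta$ and in the initial condition.

\subsection{The mean-field equations}

Let $\theta$ have the density
\begin{equation}
p_\zeta(\theta)=\frac1\pi\frac{\Delta}{(\theta-\bar\theta)^2+\Delta^2},\qquad \zeta=\bar\theta-i\sigma\Delta,
\end{equation}
where $\sigma=\pm1$ selects a pole.
As $\bar\theta\in\mathbb R$ and $\Delta>0$ vary, $\zeta$ fills a half-plane $H$, and $p_\zeta$ is its Poisson kernel.
In terms of $Z=k(v-v_r)/C+i\pi r$, the mean-field equations for $r$ and $v$ read
\begin{equation}
\dot Z=Z^2-(\zeta+G)Z+F. \label{eq:Z}
\end{equation}
The equations of Ref.~\cite{gsk} correspond to $\sigma=1$, and those of Ref.~\cite{lmmf} to $\sigma=\operatorname{sign}(v-v_r)$.

\subsection{Definition of an exact input}

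A state of the population assigns to each $\theta$, measurably, a probability distribution of $x$ at one reference time.
These distributions need not be Lorentzian.
Eq.~\eqref{eq:x} then determines the distributions at all other times, and the expected number $n_\theta(t_1,t_2)$ of spikes in $(t_1,t_2]$.

We call an input \emph{exact} on $\mathcal T$ for the pole $\sigma$ if there are a state, an open disc in $H$, and a solution $Z(t,\zeta)$ of Eq.~\eqref{eq:Z} on $\mathcal T$ for each $\zeta$ in the disc, such that at all times
\begin{align}
\frac1\pi\int_{t_1}^{t_2}\Im Z\,dt&=\int n_\theta(t_1,t_2)\,p_\zeta(\theta)\,d\theta, \label{eq:rate}\\
\Re Z&=\lim_{R\to\infty}\int\big\langle x\,1_{|x|\le R}\big\rangle_\theta\,p_\zeta(\theta)\,d\theta. \label{eq:volt}
\end{align}
Eq.~\eqref{eq:volt} is the usual principal value, and we require it to converge locally uniformly in $\zeta$.

We let $\zeta$ vary because this is what the residue calculation asserts.
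For a given input, the state does not depend on how the thresholds are weighted.
If it has the analyticity that the calculation needs, then the calculation is valid for all $\bar\theta$ and $\Delta$ at once.

\section{\label{sec:toda}Mean-field exactness and the Toda lattice}

\subsection{The lattice generated by an input}

Starting from $(F_0,G_0)=(F,G)$, we define
\begin{equation}
G_{n+1}=G_n+\frac{\dot F_n}{F_n},\qquad F_{n+1}=F_n+\dot G_{n+1}. \label{eq:toda}
\end{equation}
With $\dot q_n=-G_n$ and $F_n=e^{q_n-q_{n+1}}$, these are the Toda equations $\ddot q_n=F_{n-1}-F_n$ for $n\ge1$.
Particle $0$ acts as a piston with velocity $-G$ \cite{kaup}, and $F$ is the force that it exerts on the lattice.
We allow this one force to have either sign.
We will show that exactness is equivalent to the following condition.

\medskip\noindent
\textbf{(T)} \emph{Either $F\equiv0$, or $\sigma F>0$ on $\mathcal T$ and the functions $F_1,F_2,\dots$ are strictly positive on $\mathcal T$, indefinitely or until one of them vanishes identically.}
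\medskip

The link to Eq.~\eqref{eq:Z} is the transformation \cite{common,psz}
\begin{equation}
Z_n=\frac{F_n}{\zeta+G_{n+1}-Z_{n+1}},\qquad Z_0=Z. \label{eq:cf}
\end{equation}
Suppose that $Z_n$ solves Eq.~\eqref{eq:Z} with input $(F_n,G_n)$.
Then $W=F_n/Z_n$ obeys $\dot W=(\zeta+G_{n+1})W-W^2-F_n$.
Hence $Z_{n+1}=\zeta+G_{n+1}-W$ solves Eq.~\eqref{eq:Z} with input $(F_{n+1},G_{n+1})$.
The calculation can also be read in reverse.

We use two standard consequences of the Nevanlinna representation \cite{akhiezer}.
Let $f$ be holomorphic on $H$ with $\Im f\ge0$, and let $\zeta\to\infty$ along the ray $\Gamma$ on which $\bar\theta=\Delta$.
First, $|f/\zeta|$ has a limit $\beta$, and $\Im f\ge\beta\Delta$ on $H$.
Second, if $\zeta f$ has a finite limit $\ell$, then $f=\sigma\int d\mu(\theta)/(\zeta-\theta)$ for a nonnegative measure $\mu$ of mass $\sigma\ell$.

\subsection{\label{sec:nec}Derivation of the lattice condition from exactness}

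Assume that the input is exact.
We first show that $Z$ is holomorphic in $\zeta$.
By Eq.~\eqref{eq:volt}, $\Re Z$ is harmonic on the disc.
The right-hand side of Eq.~\eqref{eq:rate} is nonnegative and harmonic on all of $H$.
We divide it by $t_2-t_1$ and let $t_2\to t_1$.
By Harnack's inequality, a subsequence converges locally uniformly on $H$.
Thus $\Im Z$ is at each time the restriction of a nonnegative harmonic function on $H$.

By smooth dependence on initial data, $Z$ is jointly smooth in $t$ and $\zeta$.
Applying $\partial_\zeta\partial_{\bar\zeta}$ to Eq.~\eqref{eq:Z} and using that $Z$ is harmonic gives
\begin{equation}
(2\partial_\zeta Z-1)\,\partial_{\bar\zeta}Z=0.
\end{equation}
If $\partial_{\bar\zeta}Z\ne0$ somewhere, then $\partial_\zeta Z=1/2$ on an open set of $(t,\zeta)$.
Applying $\partial_\zeta$ to Eq.~\eqref{eq:Z} there gives $\zeta+G=0$, which is impossible because $\zeta$ is not real.
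Hence $Z(t,\cdot)$ is holomorphic, and it extends to $H$ with $\Im Z\ge0$.

The extension still solves Eq.~\eqref{eq:Z}.
To see this, let $\psi$ solve Eq.~\eqref{eq:psi} with $\theta=\zeta$, $\psi(t_0)=1$, and $\dot\psi(t_0)=-Z(t_0,\zeta)$.
The identity $\dot\psi=-Z\psi$ extends from the disc to $H$, and it prevents $\psi$ from vanishing.
Eq.~\eqref{eq:rate} also extends to $H$, because both sides are harmonic.
Its right-hand side is bounded in $\zeta$, whereas $\Im Z\ge\beta(t)\Delta$.
Therefore $\beta(t_0)=0$ for almost every $t_0$, that is, $Z(t_0,\zeta)=o(|\zeta|)$ on $\Gamma$.

We next show that any solution of Eq.~\eqref{eq:Z} that is $o(|\zeta|)$ on $\Gamma$ at time $t_0$ satisfies
\begin{equation}
\zeta Z(t,\zeta)\to F(t)\quad\text{along }\Gamma,\text{ for all }t>t_0. \label{eq:asym}
\end{equation}
As long as $|Z|,|G|\le\bar\theta/4$, we have $d|Z|/dt\le-\bar\theta|Z|/2+|F|$.
For large $\zeta$ this region is not left before time $t$, and $Z=O(1/|\zeta|)$ on $[t_1,t]$ for any fixed $t_1\in(t_0,t)$.
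Variation of constants gives
\begin{equation}
\zeta Z(t)=\int_{t_1}^t\zeta e^{-\zeta(t-t')}(F+Z^2-GZ)\,dt'+o(1),
\end{equation}
and Eq.~\eqref{eq:asym} follows.
Consequently, at every time
\begin{equation}
Z(t,\zeta)=\sigma\int\frac{d\mu_t(\theta)}{\zeta-\theta},\qquad\mu_t\ge0,\quad\mu_t(\mathbb R)=\sigma F(t). \label{eq:cauchy}
\end{equation}

We now iterate.
Suppose that $F_n$ and $G_n$ are smooth on $\mathcal T$, that $Z_n$ solves Eq.~\eqref{eq:Z} with this input, and that $Z_n=F_nf$, where $f=\int d\nu/(\zeta-\theta)$ for a time-dependent probability measure $\nu$.
This holds for $n=0$.
If $F_n\not\equiv0$, let $\mathcal T'$ be a maximal interval on which $F_n\neq0$.
The Cauchy--Schwarz inequality gives $\Delta|f|^2\le\sigma\Im f$, and $\zeta f\to1$ on $\Gamma$.
Thus $Z_{n+1}=\zeta+G_{n+1}-1/f$ satisfies $\sigma\Im Z_{n+1}\ge0$ and is $o(|\zeta|)$ on $\Gamma$.
By Eq.~\eqref{eq:asym}, it is the Cauchy transform of a nonnegative measure of mass $F_{n+1}$.
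In particular $F_{n+1}\ge0$ on $\mathcal T'$, which by Eq.~\eqref{eq:toda} means
\begin{equation}
\frac{d^2}{dt^2}\log|F_n|\ge-F_n-\dot G_n. \label{eq:convex}
\end{equation}
The right-hand side is locally bounded on $\mathcal T$, so $\log|F_n|$ cannot tend to $-\infty$ at a point of $\mathcal T$.
Hence $\mathcal T'=\mathcal T$ and the induction continues.
This proves (T).

\subsection{\label{sec:suff}Construction of the mean-field solution from the lattice}

Conversely, assume (T).
We construct a solution of the form \eqref{eq:cauchy}.
Let $\mathcal L(t)$ be the symmetric tridiagonal matrix with diagonal $-G_1,-G_2,\dots$ and off-diagonal $\sqrt{F_1},\sqrt{F_2},\dots$, and let $e_1$ be the first basis vector.
If $F\equiv0$, we take $Z=0$.
If $F_d\equiv0$ for some $d\ge1$, we set $Z_d=0$ in Eq.~\eqref{eq:cf}.
This gives $Z=F\langle e_1,(\zeta-\mathcal L)^{-1}e_1\rangle$ with a $d\times d$ matrix, as required.

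For an infinite lattice, the entries of $\mathcal L$ may be unbounded, and we have to show that they determine a unique measure.
By Favard's theorem, the smooth functions $m_l=|F|\langle e_1,\mathcal L^le_1\rangle$ are the moments of some nonnegative measure $\mu_t$.
Eq.~\eqref{eq:Z} has exactly one formal solution in negative powers of $\zeta$, and Eq.~\eqref{eq:cf} maps the formal solution at level $n+1$ to that at level $n$.
The formal solution at level $0$ is therefore the expansion $\sigma\sum_lm_l\zeta^{-l-1}$ of the continued fraction.
Comparing coefficients gives
\begin{equation}
\dot m_l=\sigma\sum_{i+j=l-1}m_im_j-m_{l+1}-Gm_l. \label{eq:mom}
\end{equation}

Let $K\subset\mathcal T$ be a compact interval, and let $0\le\chi\le1$ be a smooth cutoff with compact support in $\mathcal T$ that equals $1$ on $K$.
Set $a_l=\int_{\operatorname{supp}\chi}\chi^{2l}m_{2l}\,dt$.
H\"older's inequality gives $m_{2l-1}^2\le m_{2l}m_{2l-2}$, and $|m_im_j|\le m_0m_{2l-2}$ for $i+j=2l-2$.
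We multiply the equation for $\dot m_{2l-1}$ by $\chi^{2l}$ and integrate by parts, to obtain
\begin{equation}
a_l\le c\,l\big(\sqrt{a_la_{l-1}}+a_{l-1}\big).
\end{equation}
Thus $a_l\le c\,l^2a_{l-1}$, and $\int_Km_{2l}\,dt\le c^{l+1}(2l)!$.
Eq.~\eqref{eq:mom} also gives $|\dot m_{2l}|\le c\,l(m_{2l-2}+m_{2l}+m_{2l+2})$, so a bound of the same form holds for $\max_Km_{2l}$.
It follows that $\int e^{\delta|\theta|}d\mu_t$ is bounded on $K$ for some $\delta>0$.
In particular, $\mu_t$ is determined by its moments and is weakly continuous in $t$.

Eq.~\eqref{eq:mom} states that, for polynomials $f$,
\begin{align}
\frac d{dt}\int f\,d\mu_t={}&\sigma\iint\frac{f(\theta)-f(\theta')}{\theta-\theta'}\,d\mu_t(\theta)\,d\mu_t(\theta')\nonumber\\
&-\int(\theta+G)f\,d\mu_t. \label{eq:weak}
\end{align}
We use this identity in time-integrated form.
By summing the power series, it holds for $f=e^{iq\theta}$ with $|q|<\delta$.
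Both sides are analytic in the strip $|\Im q|<\delta$, so it holds for all real $q$.
Integration against $ie^{-iq\zeta}$ from $q=0$ to $\sigma\infty$ extends it to $f=1/(\zeta-\theta)$.
For this $f$, it says that the function \eqref{eq:cauchy} solves Eq.~\eqref{eq:Z}.

No other solution can be exact.
By Sec.~\ref{sec:nec}, an exact solution satisfies Eq.~\eqref{eq:cf} with $|Z_n|\le|F_n|/\Delta$ at every level.
It therefore has the asymptotic series found above.
By the Hamburger--Nevanlinna theorem \cite{akhiezer}, the coefficients of this series are the moments of its measure, which must then be $\mu_t$.

\subsection{\label{sec:state}Construction of the population state}

It remains to show that a solution of the form \eqref{eq:cauchy} describes a population.
For $\Im z\ge0$, let $\Lambda_z$ be the Lorentzian distribution with center $\Re z$ and half-width $\Im z$, understood as a point mass for real $z$.
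The boundary values $Z(t,\theta)$ exist for almost every real $\theta$.
At the reference time $t_0$, we give the neurons with threshold $\theta$ the distribution $\Lambda_{Z(t_0,\theta)}$.
The flow of Eq.~\eqref{eq:x} is a real M\"obius map, which carries this distribution to $\Lambda_{Z(t,\theta)}$.

The average of a continuous function on $\mathbb R\cup\{\infty\}$ under $\Lambda_{Z(t,\zeta)}$ is bounded and harmonic in $\zeta$, and so it is the Poisson integral of its boundary values.
This classical argument (see, e.g., Ref.~\cite{letac}) gives
\begin{equation}
\int\Lambda_{Z(t,\theta)}\,p_\zeta(\theta)\,d\theta=\Lambda_{Z(t,\zeta)}, \label{eq:mix}
\end{equation}
which proves Eq.~\eqref{eq:volt}.
Setting $\bar\theta=0$, multiplying by $\pi\Delta$, and letting $\Delta\to\infty$ with $|Z|\le|F|/\Delta$, we also obtain
\begin{equation}
\int\Lambda_{Z(t,\theta)}(|x|>1)\,d\theta\le2|F(t)|. \label{eq:boole}
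\end{equation}

To count spikes, let $D_R$ be the time in $[t_1,t_2]$ that a neuron spends at $|x|>R$.
By Eq.~\eqref{eq:mix}, the population average of $RD_R/2$ tends to the left-hand side of Eq.~\eqref{eq:rate} as $R\to\infty$.
Neurons with $|\theta|>R/2$ contribute $O(1/R)$ to this average, by Eq.~\eqref{eq:boole} and the decay of $p_\zeta$.
For the others, $w=-1/x$ obeys $\dot w=1+(\theta+G)w+Fw^2$.
On $|w|<1/R$, this speed is at least $1/4$ for large $R$, and it tends to $1$ for fixed $\theta$.
Since spike counts are uniformly bounded, so is $RD_R/2$.
It converges to the spike count unless a spike occurs exactly at $t_1$ or $t_2$, which has probability zero by Eq.~\eqref{eq:mix}.
Dominated convergence gives Eq.~\eqref{eq:rate}.
We have thus proved our main result.

\medskip\noindent
\textbf{Result 1.} \emph{A smooth input is exact on an open interval for the pole $\sigma$ if and only if it satisfies} (T). \emph{The exact mean-field solution is then unique, and it is exact for all $\bar\theta$ and $\Delta$. It is given by Eq.~\eqref{eq:cauchy}, where $\mu_t$ is $|F(t)|$ times the spectral measure of $\mathcal L(t)$ at $e_1$.}

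\subsection{Examples}

A Poisson integral determines its measure, so Eq.~\eqref{eq:rate} gives $n_\theta(t_1,t_2)\,d\theta=\int_{t_1}^{t_2}\mu_t(d\theta)\,dt$.
Thus $\mu_t$ is the firing rate resolved by threshold.
In the same state, a population with any bounded threshold density $p$, such as a truncated Lorentzian, fires at the rate $\int p\,d\mu_t$.

For a constant input, $F_n=F$ for all $n$.
If $F>0$, the input is exact for $\sigma=1$, and $\mu_t$ has the semicircular density $\sqrt{4F-(\theta+G)^2}/2\pi$.
If $F<0$, it is exact for neither pole.

For every smooth conductance on $\mathbb R$ and every $d\ge1$, there is a $2d$-parameter family of exact currents.
We set $F_d=0$ and solve Eq.~\eqref{eq:toda} for $F_0,\dots,F_{d-1}>0$ and $G_1,\dots,G_d$ from arbitrary initial values.
The energy $\sum_{n=1}^d(G_n^2/2+F_{n-1})$ changes at the rate $-GF$, so the solution exists for all times.
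Spiking then takes the form of $d$ fronts that move along the threshold axis, located at the eigenvalues of $\mathcal L(t)$.
For $d=1$ and $G=0$, up to a time shift,
\begin{equation}
F=\tfrac12\theta_1^2\operatorname{sech}^2(\theta_1t/2),
\end{equation}
and the front is at $\theta_1\tanh(\theta_1t/2)$.

Result 1 also applies to a switching rule, wherever the rule keeps one sign on an open set of times and parameters.
The pole must then be chosen by the sign of the net current.
By Eq.~\eqref{eq:convex}, a nonzero exact current cannot reach zero while the input remains smooth.
We conclude that, for a smooth nonzero current, the equations cannot be exact on both sides of a pole switch.

\section{\label{sec:loop}Mean-field modeling of self-sustained rhythms}

In a recurrent network the input is generated by the population itself.
Here, we examine whether such an input can be exact.
For constant $I$ and $U=ku/C^2$, the mean-field model of Ref.~\cite{gsk} is
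\begin{align}
\dot Z_\pm&=Z_\pm^2-(\zeta_\pm+G)Z_\pm+F,\nonumber\\
\dot G&=-\frac G{\tau_s}+\hat J\,\frac{Z_+-Z_-}{2i},\nonumber\\
\dot U&=-\frac U{\tau_u}+\hat b\,\frac{Z_++Z_-}2+\hat\kappa\,\frac{Z_+-Z_-}{2i}, \label{eq:loop}
\end{align}
with $F=kI/C^2-U+x_EG$.
Here $\zeta_+$ is the chosen pole, $\zeta_-=\bar\zeta_+$, and $Z_-=\bar Z_+$ for real $t$.
The constants are $x_E=k(E-v_r)/C$, $\hat J=gJ/\pi C$, $\hat b=b/C\tau_u$, and $\hat\kappa=k\kappa/\pi C^2$.

We assume that $b\ne0$, and we consider a solution that is bounded on $\mathbb R$ and whose input is exact on $\mathbb R$.
To show that it is constant, we continue it to complex time.
The feedback makes $F$ diverge logarithmically at a singularity, and exactness rules out such a divergence.

\subsection{A contour integral for exact currents}

Let $Z(t,\zeta)$ be the solution given by Result 1, and let $R=2+\sup_{\mathbb R}|F|+\sup_{\mathbb R}|G|$.
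For $\Re\zeta>R$, the map
\begin{equation}
Z\mapsto\int_{-\infty}^te^{-\zeta(t-t')}(Z^2-GZ+F)\,dt'
\end{equation}
is a contraction of the unit ball of $L^\infty(\mathbb R)$.
Its fixed point is holomorphic in $\zeta$ and real for real $\zeta$.
It coincides with $Z(t,\zeta)$ for large $\Delta$, because $|Z|\le|F|/\Delta$, and hence for all $\Delta$.
The same argument, with integration from $+\infty$, applies for $\Re\zeta<-R$.
By Stieltjes inversion, every $\mu_t$ is supported in $[-R,R]$.

For $|\zeta|>R$, the function $\psi=\exp(-\int_0^tZ\,dt')$ therefore solves Eq.~\eqref{eq:psi} with $\theta=\zeta$, and $\dot\psi=-F/\zeta+O(\zeta^{-2})$.
Thus
\begin{equation}
F(t)=-\frac1{2\pi i}\oint_{|\zeta|=R+1}\dot\psi(t,\zeta)\,d\zeta. \label{eq:contour}
\end{equation}
This identity persists in any disc about $t=0$ in which $F$ and $G$ are holomorphic.
If $F$ and $G$ are integrable along a radius of that disc, Gr\"onwall's inequality for Eq.~\eqref{eq:psi} bounds $\dot\psi$ along it, uniformly on the contour.
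In that case $F$ is bounded along the radius.

\subsection{Singularities in complex time}

Suppose that the Taylor series of the solution of Eq.~\eqref{eq:loop} at $t=0$ has a finite radius of convergence.
Let $t_*$ be a singular point on the circle of convergence.
On the radius $[0,t_*)$, we define
\begin{equation}
A(t)=\int_0^t(1+|F|+|G|)\,|dt'|,\quad L_\pm=-\int_0^tZ_\pm\,dt'.
\end{equation}
We first show that $A$ is bounded.
Solving the linear equations for $G$ and $U$ and integrating by parts gives
\begin{align}
G&=-\hat J\,\frac{L_+-L_-}{2i}+O(B),\nonumber\\
F&=\hat b\,\frac{L_++L_-}2+(\hat\kappa-x_E\hat J)\frac{L_+-L_-}{2i}+O(B), \label{eq:FL}
\end{align}
where $B=1+\int_0^t(|L_+|+|L_-|)|dt'|$.
Hence $A\le cB$.

To bound $B$, we drop the index $\pm$.
Since $\psi=e^L$ solves Eq.~\eqref{eq:psi}, the logarithm of the norm of $(\psi,\dot\psi)$ is at most $c(1+A)$ in absolute value.
This norm equals $|\psi|\sqrt{1+|Z|^2}$, so
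\begin{equation}
|\Re L|\le c(1+A)+\log^+|Z|. \label{eq:ReL}
\end{equation}
Now cut $[0,t]$ into $n\le1+A(t)/\varepsilon$ pieces, on each of which $A$ grows by at most a small fixed $\varepsilon$.
If $|Z|>2$ somewhere on a piece, then $w=-1/Z$ satisfies $|w|\le1$ on the whole piece.
There $\dot w=1+qw$ with $q=\zeta+G+Fw$, and $\int|q||dt|$ is small.
The function $\hat w=we^{-\int q}$ has derivative $e^{-\int q}$, which is within $1/2$ of $1$, and $L-\log\hat w$ is constant on the piece.
The real part of $\hat w\,|t_*|/t_*$ therefore increases with arclength at a speed of at least $1/2$.
It follows that $\Im L$ changes by at most $2\pi$ on the piece, and that $|Z(t')|\le c/|t'-t''|$ for some fixed point $t''$ of the piece.
On the remaining pieces, $|Z|\le2$.

Summing over the pieces gives $|\Im L|\le c(1+A)$.
If their lengths are $\ell_j$, concavity of the logarithm gives
\begin{equation}
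\int_0^t\log^+|Z|\,|dt'|\le c+\sum_j\ell_j\log\frac1{\ell_j}\le c+c\log n.
\end{equation}
Together with Eq.~\eqref{eq:ReL}, this yields
\begin{equation}
A\le c+c\log(1+A)+c\int_0^tA\,|dt'|.
\end{equation}
We absorb the logarithm into the left-hand side and apply Gr\"onwall's inequality.
Thus $A$ is bounded, and by Eq.~\eqref{eq:contour} so is $F$.

Because $A$ is bounded, each pair $(\psi_\pm,\dot\psi_\pm)$ has a nonzero limit at $t_*$.
Hence $L_\pm=\epsilon_\pm\log|t_*-t|+O(1)$, where $\epsilon_\pm=1$ if $\psi_\pm(t_*)=0$ and $\epsilon_\pm=0$ otherwise.
Eq.~\eqref{eq:FL} now gives
\begin{equation}
\Re F=\tfrac12\hat b\,(\epsilon_++\epsilon_-)\log|t_*-t|+O(1).
\end{equation}
As $F$ is bounded and $\hat b\neq0$, both $\epsilon_\pm$ vanish.
Then $Z_\pm$, $G$, and $U$ are bounded on the radius, and the solution continues through $t_*$.
This contradiction shows that the solution is entire.

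\subsection{Entire solutions}

An entire solution must satisfy
\begin{equation}
|Z_+|+|Z_-|\le c(1+|G|+|U|)\quad\text{on }\mathbb C. \label{eq:lin}
\end{equation}
Otherwise, there are points $t_n$ at which $Q_n=\max|Z_\pm|$ obeys $(1+|G|+|U|)/Q_n\to0$.
We divide all four variables by $Q_n$ and set $t=t_n+\xi/Q_n$.
The rescaled equations converge to $Z_\pm'=Z_\pm^2-GZ_\pm$ and $G'=U'=0$.
Along a subsequence, the rescaled $Z_\pm$ then converge to $z_\pm/(1-z_\pm\xi)$ with $\max|z_\pm|=1$, uniformly on every compact path from $0$ that avoids the poles.
Integration around a pole contradicts Cauchy's theorem.

By Eq.~\eqref{eq:lin} and Gr\"onwall's inequality along rays, all four variables are of exponential type.
They are bounded on $\mathbb R$, so their Fourier transforms are distributions of compact support, by the Paley--Wiener--Schwartz theorem.
Let $h(f)$ be the largest frequency in the support of the transform of $f$, with $h(0)=-\infty$.
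Titchmarsh's theorem of supports states that $h(f_1f_2)=h(f_1)+h(f_2)$ \cite{hormander}.
Moreover, $h(\dot f+\alpha f)=h(f)$ whenever $\Re\alpha\ne0$.

Suppose that $a=\max h(Z_\pm)>0$.
The linear equations give $h(G),h(F)\le a$.
From $Z_\pm(Z_\pm-G)=\dot Z_\pm+\zeta_\pm Z_\pm-F$ we obtain
\begin{equation}
h(Z_\pm)+h(Z_\pm-G)\le a.
\end{equation}
The sign that attains $a$ shows that $h(G)=a$.
For each sign, one of $Z_\pm$ and $Z_\pm-G$ then has $h=a$, and the other has $h\le0$.
Hence $Z_+-Z_-=\epsilon G+f$ with $\epsilon\in\{0,\pm1\}$ and $h(f)\le0$.
The synaptic equation becomes $\dot G+(1/\tau_s+i\epsilon\hat J/2)G=\hat Jf/2i$, so $h(G)\le0$, a contradiction.

Thus $a\le0$.
Since $Z_-=\bar Z_+$ on $\mathbb R$, the transform of $Z_+$ is supported at $0$.
Being bounded, $Z_\pm$ are constant, and then so are $G$ and $U$.

\medskip\noindent
\textbf{Result 2.} \emph{Let $I$ be constant and $b\ne0$. If a solution of Eq.~\eqref{eq:loop} is bounded on $\mathbb R$ and its input is exact on $\mathbb R$, then it is a fixed point. In particular, no limit cycle is exact.}
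\medskip

Conversely, for $\sigma=1$ every fixed point with $F>0$ and $r>0$ is exact.
Indeed, the two stationary solutions of Eq.~\eqref{eq:Z} have product $F$, so only one of them has $r>0$, and this is the solution of Result 1.
We conclude that, for the parameters used to study bursting in Ref.~\cite{gsk}, where $b=-2$, these steady states are exact and the bursting cycles are not.

\section{\label{sec:counts}Mean-field modeling of spike counts and long-time rates}

The state of Sec.~\ref{sec:state} need not be attracting.
For a constant input, for example, it places the neurons with $\theta+G<-2\sqrt F$ at their unstable equilibrium.
We therefore examine two coarser predictions that do not involve this state: the number of spikes evoked from stable rest, and the long-time firing rate.
In this section $\sigma=1$, $F$ is smooth and bounded on $\mathbb R$, and $G=0$.
A constant conductance can be absorbed into $\theta$.

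\subsection{\label{sec:refl}Exact currents at constant conductance}

Eq.~\eqref{eq:phi} now reads $\mathcal H\varphi=\lambda\varphi$, where $\mathcal H=-d^2/dt^2-F$ and $\lambda=-\theta^2/4$.
For nonreal $\lambda$, let $\varphi_\pm$ be the solutions that are square integrable at $\pm\infty$, and let $M_\pm=\pm\dot\varphi_\pm/\varphi_\pm$.
We call $F$ reflectionless if $M_-(\lambda+i0)=-\overline{M_+(\lambda+i0)}$ for almost every $\lambda>0$.

For $\lambda=-\zeta^2/4$ and $Y=Z-\zeta/2=-\dot\varphi/\varphi$, we have
\begin{equation}
\frac d{dt}\big(|\varphi|^2\Im Y\big)=\tfrac12\bar\theta\Delta\,|\varphi|^2.
\end{equation}
An exact solution on $\mathbb R$ has $\Im Y>0$ at all times.
Thus $\varphi$ is square integrable at $-\infty$ if $\bar\theta>0$ and at $+\infty$ if $\bar\theta<0$.
This means that $Y=M_-$ in the first case and $Y=-M_+$ in the second.
Continuity of $Y$ across $\bar\theta=0$ shows that $F$ is reflectionless.

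Conversely, for a bounded reflectionless $F$, Marchenko's representation states that these two functions join to one function $-\zeta/2+\int d\mu_t/(\zeta-\theta)$, with a finite measure $\mu_t\ge0$ (Theorem 4.1 of Ref.~\cite{hmr}, with time reversed).
Its mass is $F(t)$ by Eq.~\eqref{eq:asym}, and Sec.~\ref{sec:state} applies.
Hence $F$ is exact on $\mathbb R$ if and only if it is reflectionless.

\subsection{Spike counts evoked by a pulse}

Assume that $\int(1+t^2)|F|\,dt<\infty$ and $\bar\theta>0$.
At $t=-\infty$, each neuron starts at its stable equilibrium $\min(0,\theta)$, and the mean-field model starts at $Z=0$.
Let $\mathcal N$ be the mean number of spikes per neuron, and let $\mathcal N_{\rm mf}=\pi^{-1}\int\Im Z\,dt$.

Write the negative eigenvalues of $\mathcal H$ as $-\theta_j^2/4$, with $\theta_j>0$.
A neuron corresponds to the solution $\varphi\sim e^{|\theta|t/2}$ at $-\infty$.
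By Sturm's oscillation theorem, it fires once for each $\theta_j>|\theta|$.
Therefore
\begin{equation}
\mathcal N=\sum_j\int_{-\theta_j}^{\theta_j}p_\zeta\,d\theta=\frac1\pi\Im\sum_j\log\frac{\zeta+\theta_j}{\zeta-\theta_j}. \label{eq:N}
\end{equation}
The mean-field model corresponds to $\varphi\sim e^{\zeta t/2}$, which has no real zeros.
As $t\to+\infty$, $e^{-\zeta t/2}\varphi$ tends to $1/T$, where $T$ is the transmission coefficient of $\mathcal H$ at the wave number $i\zeta/2$.
Thus $\int Z\,dt=\log T$, on the branch that vanishes as $\bar\theta\to\infty$.
The dispersion formula for $T$ \cite{deift} reads
\begin{equation}
\log T=\sum_j\log\frac{\zeta+\theta_j}{\zeta-\theta_j}+\frac1\pi\int_0^\infty\frac{\zeta\log(1-|\mathcal R|^2)}{\zeta^2+\omega^2}\,d\omega,
\end{equation}
where $\mathcal R$ is the reflection coefficient at the wave number $\omega/2$.
Comparison with Eq.~\eqref{eq:N} gives
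\begin{equation}
\mathcal N_{\rm mf}-\mathcal N=\frac1{\pi^2}\Im\int_0^\infty\frac{\zeta\log(1-|\mathcal R|^2)}{\zeta^2+\omega^2}\,d\omega. \label{eq:err}
\end{equation}
The bound states thus account for the spikes, and the reflected waves account for the whole error.

If the error vanishes on an open set, the integral in Eq.~\eqref{eq:err} is holomorphic for $\Re\zeta>0$ and real on that set.
It is then constant, and its limit as $\bar\theta\to\infty$ is zero.
For real $\zeta$ the integrand has one sign, so $\mathcal R\equiv0$.
The converse is immediate.
The reflectionless pulses are the Korteweg--de Vries multi-solitons \cite{kay,deift},
\begin{equation}
F=2\frac{d^2}{dt^2}\log\det\left[\delta_{jl}+\frac{\alpha_j\alpha_l\,e^{(\theta_j+\theta_l)t/2}}{\theta_j+\theta_l}\right], \label{eq:sol}
\end{equation}
with $\alpha_j>0$.
The empty determinant gives $F=0$.

\medskip\noindent
\textbf{Result 3.} \emph{Let $G=0$ and $\sigma=1$, and let $F$ be smooth and bounded with $\int(1+t^2)|F|\,dt<\infty$. The following are equivalent: the spike counts from rest agree on a nonempty open set of $(\bar\theta,\Delta)$ with $\bar\theta>0$; $F$ has the form \eqref{eq:sol}; $F$ is exact on $\mathbb R$.}

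\subsection{Long-time rates under periodic and random currents}

Let $F$ be a uniformly bounded, stationary, ergodic process with smooth paths.
A periodic current with a uniformly distributed phase is a special case.
We use three standard facts about $\mathcal H$ \cite{jm,kotani,pf}.
The zeros of every real solution have the asymptotic density $\mathcal K(\lambda)$, the integrated density of states.
The Lyapunov exponent is $\gamma(\lambda)=-\Re\mathbb EM_-(\lambda+i0)$.
Finally, Kotani's theorem states that if $\gamma=0$ almost everywhere on $(0,\infty)$, then almost every path is reflectionless, and the past of the process determines its future.

From any state, the long-time rate of the population is $\int\mathcal K(-\theta^2/4)\,p_\zeta\,d\theta$.
For $\bar\theta>0$, a mean-field solution with $r(0)\ge0$ has $\Im Y(0)>0$.
It therefore differs from the repelling solution $-M_+$ and approaches $M_-$.
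By the ergodic theorem, the predicted rate minus the true rate is $\pi^{-1}\Im f$, where
\begin{equation}
f(\zeta)=\frac\zeta2+\mathbb EM_-(-\zeta^2/4)-\int\frac{\mathcal K(-\theta^2/4)}{\zeta-\theta}\,d\theta.
\end{equation}
If the rates agree on an open set, $f$ is constant.
The constant is zero, because $M_-=-\zeta/2+O(1/|\zeta|)$ on $\Gamma$, uniformly over paths.
The function $\mathcal K(-\theta^2/4)$ is even and has compact support, so the last integral is purely imaginary at $\bar\theta=0$.
Taking real parts there gives $\gamma=0$ on $(0,\infty)$.
By Kotani's theorem and Sec.~\ref{sec:refl}, almost every path is exact.
Conversely, exactness implies equal long-time rates, since neither rate depends on the initial condition.

\medskip\noindent
\textbf{Result 4.} \emph{Let $G=0$ and $\sigma=1$, and let $F$ be a uniformly bounded, stationary, ergodic process with smooth paths. The following are equivalent: the long-time rates agree on a nonempty open set of $(\bar\theta,\Delta)$ with $\bar\theta>0$; almost every path is reflectionless; almost every path is exact on $\mathbb R$.}
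\medskip

This excludes every such current whose future is not determined by its past.
For a periodic current, $\gamma$ vanishes precisely on the spectrum of $\mathcal H$, which must therefore contain $[0,\infty)$.
A sinusoid opens every spectral gap \cite{ince}, so it fails for every mean, frequency, and nonzero amplitude.

The spike counts and rates in this section depend on a threshold only through $|\theta|$.
The same currents therefore pass and fail these two tests when every negative $\theta$ is replaced by $|\theta|$.
We conclude that the failure also occurs in a population with no threshold below the resting potential.

\section{Conclusion}

Background currents and spike thresholds lead to mean-field equations of similar form, but these equations have a different status.
For background currents, the reduction is exact under every common input \cite{mpr,pcp}.
For thresholds, we have shown that a smooth input is exact precisely when the Toda lattice that it generates has repulsive internal forces.
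Each inequality in this criterion involves only derivatives of the current and the conductance.
The class of exact inputs is large, since every smooth conductance can be paired with infinitely many exact currents.

This class nevertheless omits many of the inputs of interest in neural modeling.
A single recurrent population with constant external current and $b\ne0$ cannot generate an exact rhythm.
At constant conductance, and under the assumptions of Results 3 and 4, correct spike counts require solitons and correct long-time rates require reflectionless currents.
The residue step is thus a fourth approximation, in addition to the three examined in Ref.~\cite{gsk}.

Our results concern exactness, and they are compatible with the close numerical agreement reported in Refs.~\cite{gsk,lmmf}.
For instance, the error in Eq.~\eqref{eq:err} is $O(\Delta)$ for a fixed pulse and fixed $\bar\theta>0$.
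We have not determined whether exact rhythms exist for $b=0$ or in circuits of several populations, and Result 2 does not cover transients that are unbounded in backward time.
In each of these cases, Result 1 reduces the question to condition (T).

\end{document}
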